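# Settling Time of the Stochastic Automata Algorithm for Relaxation Labeling

Claude

*Autonomous unpublished manuscript*

*Abstract*—The automata algorithm for relaxation labeling draws a random labeling at each iteration. We ask how many iterations pass before every labeling drawn is exactly as good as the final one. For symmetric positive compatibilities and step size $a$, the worst-case mean of this time is proved to be of order $a^{-1}\log(1/a)$, $a^{-4/3}$ or $a^{-3/2}$. The pattern of ties in the problem decides which.

*Index Terms*—Relaxation labeling, learning automata, ties, convergence time.

## I. INTRODUCTION

Relaxation labeling uses context to resolve ambiguity among the labels of a set of objects [1]. Thathachar and Sastry [2] proposed an algorithm in which each object is a linear reward-inaction automaton with step size $a$. They later analyzed the symmetric case through the limiting ordinary differential equation (ODE) [3]. That limit describes the first $O(1/a)$ iterations. Remarks 2.1 and 3.2 of [3] single out the problems in which ties produce a continuum of consistent label assignments. Ties are common: they occur in ordinary smoothing and coloring problems.

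A tied object can hesitate between equally good labels for order $a^{-2}$ iterations, but this does not affect the quality of the answer. In this correspondence we ask when the quality stops changing. We show that each nontrivial symmetric problem has one of three time scales, and give a combinatorial test for which one (Theorem 3.1). We also give a problem in which the algorithm, started from uniform probabilities, appears to converge and then moves to a better labeling after order $a^{-3/2}$ iterations (Theorem 4.1).

Absorption of such automata under positive responses is known [4]. Pemantle and Skyrms [5] found exponentially long absorption times in other reinforcement models, and Realpe-Gomez *et al.* [6] studied escape times in particular games, partly by simulation. The lower bounds of Anagnostides *et al.* [7] concern deterministic learning in potential games of growing size. Logarithmic escape from an unstable equilibrium is classical [8]. The two fractional scales have analogues in specific population models, namely recessive mutations [9] and critical epidemics [10]. Our main contribution is the upper bounds. They hold from every initial condition, with no nondegeneracy assumption, and show that no arrangement of ties among any number of objects produces a fourth worst-case scale. We know of no earlier bound of order $o(a^{-2})$ in this generality.

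## II. LABELING PROBLEMS WITH TIES

There are $N\ge2$ objects and $M$ labels. The compatibilities satisfy $r_{ij}(q,r)=r_{ji}(r,q)$, $r_{ii}=0$, and $0<r_{ij}\le1$ for $i\ne j$. The last condition can be arranged by an affine change, which preserves the consistent labelings. An object-label pair $\alpha=(i,q)$ will also be called a label.

Let $K$ be the set of assignments $P=(p_1,\dots,p_N)$, where each $p_i$ is a probability vector. Labelings $s$ are identified with corners of $K$. Let $R$ be the symmetric matrix with entries $r_{ij}(q,r)/N$. The *score* is
$$F(P)=\tfrac12P\cdot RP,$$
a constant multiple of the functional in [3]. We assume that $F$ is not constant. The letters $c,C$ denote positive constants that depend only on the problem and may change from line to line.

*Definition 2.1:* A change of one object's label is *neutral* if it leaves the score unchanged. Consider a neutral change at object $j$, and a label $q$ of an object $i\ne j$. Let $G_0$ and $G_1$ be the gains in score from giving $q$ to $i$, before and after the neutral change. The problem is of

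- *type III* if $G_0=0\ne G_1$ in some such case;
- *type II* if it is not of type III, and $G_0G_1<0$ in some such case;
- *type I* otherwise.

Neutral changes are reversible, so in type I they never alter the sign of a gain. Problems without ties are of type I. Two objects with score table proportional to $\begin{pmatrix}2&2\\1&3\end{pmatrix}$ give type II. Binary smoothing on a chain of four pixels is of type III, as the middle pixels of $0011$ show.

Define
$$S=RP,\qquad g_{iq}=S_{iq}-p_i\cdot S_i,\qquad f_\alpha=p_\alpha g_\alpha,\qquad \Gamma=\sum_\alpha p_\alpha g_\alpha^2 .$$
The ODE of [3] is $\dot P=f(P)$, and $\dot F=\Gamma$ along it. Let $D$ be block diagonal with blocks $\operatorname{diag}(p_i)-p_ip_i^T$, and put
$$|h|_P^2=h\cdot Dh=\tfrac12\sum_{i,q,q'}p_{iq}p_{iq'}(h_{iq}-h_{iq'})^2 .$$
Then $f=DS$, $\Gamma=|S|_P^2$ and $|h\cdot f|\le|h|_P\sqrt\Gamma$.

Let $\lambda(P)$ be the largest eigenvalue of $H=D^{1/2}RD^{1/2}$. Since $\operatorname{tr}H=0$, $\lambda^2$ is comparable to $\operatorname{tr}H^2$. In terms of the *mixed differences* $d=(e_{iq}-e_{iq'})\cdot R(e_{jr}-e_{jr'})$, where $e_\alpha$ is a unit vector, we have $\operatorname{tr}H^2=\frac14\sum p_{iq}p_{iq'}p_{jr}p_{jr'}d^2$. Hence
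$$c\lambda^2\le\sum_{d\ne0}p_{iq}p_{iq'}p_{jr}p_{jr'}\le C\lambda^2. \tag{1}$$
For $v$ tangent to $K$, differentiation gives
$$f'(P)v=DRv+\Theta v,\qquad(\Theta v)_{iq}=v_{iq}g_{iq}-p_{iq}\,v_i\cdot g_i. \tag{2}$$
Thus $|\Theta v|\le2\sum|v_\alpha g_\alpha|$. Row $\alpha$ of $D^{1/2}$ has norm at most $\sqrt{p_\alpha}$, so
$$|\Theta f|\le2\Gamma,\qquad f'(P)D^{1/2}=D^{1/2}H+O(\sqrt\Gamma). \tag{3}$$

*Definition 2.2:* A *box* $A$ is a product of nonempty sets of labels, one for each object. It is *flat* if all its labelings have the same score. The face of $K$ supported on $A$ is $K_A$.

*Lemma 2.1:*

a) If $\Gamma(P)=\lambda(P)=0$, the support of $P$ is flat.

b) In types I and II, a box is flat if it contains a labeling from which every single change within the box is neutral.

c) In type I, let $A$ be nonflat and $P\in K_A$. Then $\lambda(P)>0$, or $g_\alpha(P)\ne0$ for some label $\alpha$ of $A$.

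*Proof:* a) By (1), the mixed differences vanish on the support, so $F$ is additive there. Since $\Gamma=0$, each summand is constant.

b) All single changes from that labeling have gain zero. So do all double changes, since the problem is not of type III. These values determine the quadratic function $F$ on the box.

c) Suppose not. The support $B$ of $P$ is flat by a). For a label $\alpha$ of $A$, let $G_\alpha(s)$ be the gain from adopting $\alpha$ at $s\in B$. Its sign is constant on $B$, and its mean under $P$ is $g_\alpha=0$. So it vanishes, and b) makes $A$ flat. ∎

Two zeros $P,P'$ of $\Gamma$ with the same support have the same score, because $F(P)-F(P')=\frac12(S+S')\cdot(P-P')=0$. Hence $\mathcal C=F(\{\Gamma=0\})$ is finite. Put $\rho(P)=\operatorname{dist}(F(P),\mathcal C)$. Part a) below is a Łojasiewicz inequality of a familiar kind (compare [11]).

*Lemma 2.2:* On $K$,

a) $\rho\le C\Gamma^{2/3}$;

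b) in types I and II, $\rho\le C(\lambda\sqrt\Gamma+\Gamma)$.

*Proof:* a) We may assume that $\varepsilon=\Gamma^{1/3}$ is small. Let $A$ consist of the labels with $p_\alpha>\varepsilon$. These have $|g_\alpha|\le\varepsilon$. Consider the polyhedron of points of $K_A$ at which, for each $i$, the $S_{iq}$ agree over the labels of $A$. The point $P$ violates its constraints by at most $2\varepsilon$. For small $\varepsilon$ the polyhedron is therefore nonempty, by compactness.

By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. So there is a zero $P'\in K_A$ of $\Gamma$ with $|P'-P|\le C\varepsilon$. Then
$$|F(P')-F(P)|\le|g\cdot(P'-P)|+C\varepsilon^2\le\sum_{\alpha\notin A}p_\alpha|g_\alpha|+C\varepsilon^2\le C\sqrt{\varepsilon\Gamma}+C\varepsilon^2\le C\varepsilon^2 .$$

b) It suffices to prove $\rho\le C(\lambda\sqrt\Gamma+\Gamma+\lambda^4)$. Indeed, if $\rho\le C\lambda^4$, then $\rho=\rho^{1/4}\rho^{3/4}\le C\lambda\sqrt\Gamma$ by a). By compactness we need only work near a point $P^*$ where $\Gamma=\lambda=0$.

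The support $B$ of $P^*$ is flat. Let $B'\supseteq B$ consist of the labels whose gain $G_\alpha$ vanishes throughout $B$. It is flat by Lemma 2.1b). Consider $\alpha\notin B'$. If $G_\alpha$ is constant on $B$, then $g_\alpha(P^*)\ne0$, so $p_\alpha\le C\Gamma$ near $P^*$. Otherwise $\alpha$ and three labels of $B$ have a nonzero mixed difference, so $p_\alpha\le C\lambda^2$ by (1). Thus $x=\sum_{\alpha\notin B'}p_\alpha\le C(\lambda^2+\Gamma)$.

Move these probabilities to labels of $B$, obtaining $P'\in K_{B'}$. Then $F(P')\in\mathcal C$, and $g(P')$ vanishes on $B'$. Therefore
$$F(P)-F(P')=\sum_{\alpha\notin B'}p_\alpha g_\alpha(P)+O(x^2)=O(\sqrt{x\Gamma}+x^2).\qquad∎$$

## III. SETTLING TIME OF THE AUTOMATA ALGORITHM

### The Algorithm

At iteration $k$ the objects independently draw labels $s_i$ from $p_i(k)$, forming a labeling $s(k)$. Object $i$ receives the response $\beta_i=N^{-1}\sum_jr_{ij}(s_i,s_j)$, and
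$$P(k+1)=P(k)+a\zeta,\qquad\zeta_i=\beta_i(e_{s_i}-p_i(k)).$$
There is $b>0$ with $b\le\beta_i\le1$. From any state, the most probable labels are drawn forever with probability at least $\prod_{k\ge0}[1-(1-1/M)(1-ab)^k]^N>0$. So $s(k)$ is almost surely equal, eventually, to a final labeling $s(\infty)$.

*Definition 3.1:* The *settling time* $T$ is the least $k$ such that $F(s(l))=F(s(\infty))$ for all $l\ge k$.

### Analysis of the Algorithm

Throughout, $a$ is sufficiently small. We write $\Delta$ for a one-step increment and call its conditional mean the *drift*. Put $\Gamma_k=\Gamma(P(k))$ and $I_n=\sum_{k<n}\Gamma_k$. Given the current state,
$$E\zeta=f,\qquad E|\zeta_\alpha|\le2p_\alpha,\qquad E\zeta_\alpha^2\le p_\alpha,\qquad|E\,\zeta\cdot R\zeta|\le C\lambda^2. \tag{4}$$
The last bound follows from (1) on writing $e_q-p_i=\sum_{q'}p_{iq'}(e_q-e_{q'})$.

We shall show that, until it settles, the algorithm must keep either raising its score or losing labels.

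*Lemma 3.1:*

a) $c|h|_P^2\le E(h\cdot\zeta)^2\le N|h|_P^2$ for every $h$.

b) Let $Z$ be a martingale with constant $Z_0$, increments at most $C\sqrt V$, and total conditional variance at most $CV$. If $EZ_k^2\ge cV$, then $\Pr(Z_k^2\ge cV/2)\ge c'$, where $c'>0$ depends only on $c$ and $C$.

*Proof:* a) Normalize $|h|_P=1$; the case $|h|_P=0$ is trivial. Then $h\cdot\zeta=\sum\beta_iU_i$, where the $U_i$ are independent and centered and $\sum EU_i^2=1$. The upper bound follows.

Changing the sign of $h$ if necessary, some $i$ has $E(U_i^+)^2\ge1/(2N)$. With $t=1/(2\sqrt N)$ this gives $E[U_i^2;U_i\ge t]\ge1/(4N)$. Put $\theta=bt/(2N)$. By Cantelli's inequality, $\Pr(U_j>-\theta)\ge\theta^2/(1+\theta^2)$. When $U_i\ge t$ and all other $U_j>-\theta$, we have $h\cdot\zeta\ge bU_i/2$. Independence gives the lower bound.

b) The Burkholder–Rosenthal inequality [13, Theorem 2.11] gives $E(Z_k-Z_0)^4=O(V^2)$. Since $Z_0^2\le EZ_k^2$, we get $EZ_k^4=O((EZ_k^2)^2)$. Apply the Paley–Zygmund inequality. ∎

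The drift of $F$ is $a\Gamma+\frac12a^2E\,\zeta\cdot R\zeta$. An error of order $a^2$ per step is too large for our purpose. We remove it with a perturbed Lyapunov function, in the spirit of [14]. Let $\varphi_t$ be the flow of the ODE.

*Lemma 3.2:* There are constants $L,C_1$ such that $u=F\circ\varphi_L$ and $\mu=E\Delta u+C_1a^3$ satisfy
$$0\le u-F\le C\Gamma,\qquad\mu\ge c(a\Gamma+a^3),\qquad E(\Delta u)^2\le Ca\mu .$$

*Proof:* Constants here may depend on $L$ unless stated otherwise. By (2) and (3), $\dot\Gamma=2f\cdot Rf+S\cdot\Theta f=O(\Gamma)$. So for $t\le L$, $\Gamma(\varphi_tP)$ is comparable to $\Gamma(P)$, and $|\varphi_tP-P|\le C\sqrt\Gamma$. This gives the first claim, and also $u'(P)f=\Gamma(\varphi_LP)\ge c\Gamma$. By (3) and Gronwall's inequality,
$$\varphi_L'(P)D^{1/2}=D^{1/2}e^{LH}+O(\sqrt\Gamma).$$
Write $\zeta=D^{1/2}z$ with $z$ in the range of $D$. Then $E|z|^2\le\operatorname{rank}D$. Since $|D^{1/2}S|=\sqrt\Gamma$, we get $u'(P)\zeta=O(\sqrt\Gamma|z|)$. Hence $E(\Delta u)^2\le C(a^2\Gamma+a^4)$.

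Next,
$$u''(\zeta,\zeta)=\varphi_L'\zeta\cdot R\varphi_L'\zeta+g(\varphi_LP)\cdot\varphi_L''(\zeta,\zeta).$$
Component $\alpha$ of $\varphi_L$ is $p_\alpha$ times a smooth function, so its second derivative along $\zeta$ is $O(|\zeta_\alpha|+p_\alpha)$. The second term therefore has mean $O(\sqrt\Gamma)$. The first has mean $E\,z\cdot He^{2LH}z+O(\sqrt\Gamma)$.

Suppose $\lambda>0$, with unit eigenvector $v$. Since $x(e^{2Lx}-1)\ge0$ for all real $x$,
$$z\cdot He^{2LH}z\ge\zeta\cdot R\zeta+2L\lambda^2(v\cdot z)^2 .$$
Write $v=D^{1/2}h$, so that $v\cdot z=h\cdot\zeta$ and $|h|_P=1$. By (4) and Lemma 3.1a), the right side has mean at least $(2cL-C)\lambda^2$, with $c,C$ independent of $L$. Fix $L$ so that this is nonnegative. If $\lambda=0$, then $H=0$. In both cases Taylor's formula gives
$$E\Delta u\ge ca\Gamma-Ca^2\sqrt\Gamma-Ca^3\ge\tfrac12ca\Gamma-C'a^3 .$$
Take $C_1=C'+1$. ∎

For a large constant $\Lambda$ and $0<\gamma\le2$, put
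$$Y(x)=\Lambda+\frac{\operatorname{dist}(x,\mathcal C)}a,\qquad W_\gamma(x)=\frac1a\int_0^xY(y)^{-\gamma}dy .$$
We evaluate both at $x=u(P)$. Then
$$aY\le\Lambda a+\rho+C\Gamma. \tag{5}$$
The functions $W_\gamma$ for fixed $\gamma>1$, and $a^{1/4}W_{3/4}$, are bounded on $K$ uniformly in $a$.

*Lemma 3.3:*

a) The drift of $W_\gamma$ is at least $Y^{-\gamma}\mu/(2a)-Ca^2$, and hence at least $cY^{-\gamma}\Gamma-Ca^2$.

b) Let $Y_0$ be the initial value of $Y$, and suppose $\Pr(I_n>Q)\ge\pi$. Then there is a stopping time $1\le\sigma\le n$ up to which the mean increase of $W_\gamma$ is at least $c\pi\min(Q,Y_0)Y_0^{-\gamma}-Ca^2n$.

*Proof:* a) Since $|\Delta u|\le Ca$ and $Y$ is $(1/a)$-Lipschitz,
$$\Delta W_\gamma\ge a^{-1}Y^{-\gamma}\big[\Delta u-C(\Delta u)^2/(\Lambda a)\big].$$
Apply Lemma 3.2 and fix $\Lambda$ large.

b) Stop at $n$, or earlier if $u$ has moved by $aY_0/2$. Put $\bar\mu=E\sum_{k<\sigma}\mu(P(k))$. We have $|E\Delta u|\le C\mu$. Markov's inequality for the drift and Chebyshev's for the martingale part give $\Pr(\sigma<n)\le C\bar\mu/(aY_0)$. Also $\Pr(\sigma=n,\ I_n>Q)\le C\bar\mu/(aQ)$. Thus $\bar\mu\ge c\pi a\min(Q,Y_0)$. Before $\sigma$ we have $Y\le3Y_0/2$, so a) applies. ∎

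Call a label *live* if $p_\alpha>a^3$, and *dead* otherwise. Call $P$ *settled* if its box of live labels is flat. A label that is not drawn has its probability multiplied by at most $1-ab$. This has two consequences.

(D1) If $p_\alpha\le C_2a$, then with probability at least $e^{-2C_2/b}$ the label is never drawn again. It is then dead after $3(ab)^{-1}\log(1/a)$ iterations.

(D2) Let $\Phi$ count each live label as $1$ and each dead label as $p_\alpha/(ab)$. Then $\Phi$ is a supermartingale, term by term, since $p+(1-ab)p/(ab)=p/(ab)$.

*Lemma 3.4:* Let $\varepsilon=a^{1/2}$ in type III and $\varepsilon=a^{2/3}$ in type II. There are constants $C_3,\eta>0$ such that, with $n=\lceil C_3\varepsilon/a^2\rceil$, every unsettled initial state satisfies one of the following:

- $\Pr(I_n>\eta)\ge\eta$;
- some initially live label is dead at time $n$ with probability at least $c$.

*Proof:* Assume $\Pr(I_n>\eta)<\eta$. The constant $\eta$ is chosen last.

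*Case 1: some live label has probability $p\le\varepsilon$.* Let $\nu$ be the first $k$ with $p\le a$, $p\ge64\varepsilon$, $I_{k+1}>\eta$ or $k\ge n/2$. Before $\nu$ we have $|\Delta p|\le p$ and $E(\Delta p)^2\ge ca^2p$. So $\sqrt p$ has drift at most $a\sqrt\Gamma-ca^2/\sqrt\varepsilon$. If $2C_3\eta\le1$, then
$$E\sqrt{p(\nu)}+ca^2\varepsilon^{-1/2}E\nu\le\sqrt\varepsilon+a\sqrt{n\eta}\le2\sqrt\varepsilon .$$
For large $C_3$ and small $\eta$, each of the last three stopping conditions has probability at most $1/4$. So $p$ falls to $a$ or below before $n/2$ with probability at least $1/4$, and (D1) applies.

*Case 2: all live labels have probability above $\varepsilon$.* We derive a contradiction. Consider the linear functions $\ell=S_{iq}-S_{iq'}=h\cdot P$, with $q,q'$ live. The mean of $\ell(s)^2$, for $s$ drawn from $P=P(0)$, is $\omega=\ell(P)^2+|h|_P^2$. We claim that one of these functions has
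$$\omega\ge ca^2/\varepsilon^3. \tag{6}$$
Some $\ell$ is not identically zero on the live box. If it is constant there, then $\omega\ge c$. Otherwise $|h|_P^2\ge c\varepsilon$. This proves (6) in type III. In type II, Lemma 2.1b) shows that every labeling of the live box has some $\ell(s)\ne0$. Summing over $\ell$ shows that some $\omega\ge c$, which is (6).

Let $m=\lfloor\theta\varepsilon/a^2\rfloor$ with $\theta$ small. Below, $c$ and $C$ are independent of $\theta$ and $\eta$. Let $\nu$ be the first $k$ at which one of the following holds: $k=m$; $I_{k+1}>\eta$; an initially dead label has been drawn; an initially live label has changed in probability by more than a factor $2$.

Up to $\nu$, a live probability with initial value $p$ has total drift at most $a\sqrt{2pm\eta}\le p\sqrt{2\theta\eta}$. Its martingale part has variance at most $2a^2pm\le2\theta p^2$. Hence
$$\Pr(\nu<m)\le\eta+C\theta+Ca^2 .$$

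Put $v=|h|_{P(0)}$ and $V=\ell(P(0))^2+a^2mv^2\ge a^2m\omega$. Before $\nu$ we have $v^2/4-Ca^3\le|h|_{P(k)}^2\le4v^2$ and $\Gamma_k\le\eta$. By Lemma 3.1a), the conditional variance of $\Delta\ell$ is comparable to $a^2|h|_{P(k)}^2$. Let $Z$ be $\ell(P(0))$ plus the martingale part of $\ell$, stopped at $\nu$. Since $m\omega\to\infty$, Lemma 3.1b) applies to $Z_k$ for $m/2\le k<m$.

The total drift of $\ell$ up to $\nu$ is at most $2av\sqrt{m\eta}\le2\sqrt{\eta V}$. For small $\theta$ and $\eta$ we conclude that
$$\Pr\big(\nu=m,\ \ell(P(k))^2\ge cV\big)\ge c\qquad(m/2\le k<m).$$
On $\{\nu=m\}$ we have $\Gamma_k\ge\varepsilon\ell(P(k))^2/4$ and $I_m\le\eta$. Summing over $k$ and using (6) gives $\eta\ge c\varepsilon mV\ge c\theta^2$. This fails when $\eta$ is small enough. ∎

The next lemma shows that the noise prevents a slow passage along a path from which the ODE is unstable.

*Lemma 3.5:* Put $\lambda=\lambda(P(0))$ and $X=\lambda^3/a$. If $X$ exceeds a suitable constant, then
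$$\Pr(I_n>Q)\ge c,\qquad\text{where }n=\lceil X^{1/36}/(a\lambda)\rceil,\quad Q=X^{4/9}.$$

*Proof:* Suppose that this probability is small. Let $D_0=D(P(0))$, and let $v$ be a unit eigenvector of $H(P(0))$ for $\lambda$. Let $h$ be $RD_0^{1/2}v$, with a constant subtracted from each block so that $p_i(0)\cdot h_i=0$. Then
$$|h|\le C,\qquad\sum_\alpha p_\alpha(0)h_\alpha^2=\lambda^2,\qquad(RD_0h)\cdot\zeta=\lambda\,h\cdot\zeta .$$

Put $\delta=\lambda^2X^{-1/4}$. Let $\nu$ be the first $k$ with $k=n$, $I_{k+1}>Q$, or $\sum_\alpha|h_\alpha||p_\alpha(k)-p_\alpha(0)|>\delta$. Before $\nu$ we have $|(D-D_0)h|\le2\delta$, and both $\sum p_\alpha h_\alpha^2$ and $|h|_P^2$ lie in $[\lambda^2/2,2\lambda^2]$. Up to $\nu$, the total drift of $h_\alpha p_\alpha$ and the standard deviation of its martingale part are both at most
$$Ca\lambda\sqrt{nQ}\le C\delta X^{-1/72}.$$
So $\Pr(\nu<n)$ is small.

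Let $\xi_k=h\cdot f(P(k))$. By (2),
$$\xi_{k+1}=(1+a\lambda)\xi_k+a\lambda\,h\cdot(\zeta-f)+\chi_k+\chi_k',$$
where $\chi_k=a(R(D-D_0)h)\cdot\zeta+a\,h\cdot\Theta\zeta$ and $\chi_k'$ is the Taylor remainder. Before $\nu$, conditionally on the past,
$$|E\chi_k|\le Ca(\delta\sqrt{\Gamma_k}+\Gamma_k),\qquad E\chi_k^2\le Ca^2(\delta^2+\Gamma_k),$$
$$E|\chi_k'|\le Ca^2\sum_\alpha|h_\alpha|p_\alpha\le Ca^2\lambda .$$
Put $V=a\lambda^3$, so that $\sqrt V=aX^{1/2}=\delta^2/\lambda$. The sum of $(1+a\lambda)^{-j-1}(\chi_j+\chi_j')$ over $j<\min(k,\nu)$ has mean absolute value at most
$$C\big(a\delta\sqrt{nQ}+aQ+a^2\lambda n\big)\le CX^{-1/72}\sqrt V .$$

Now consider the martingale
$$Z_k=\xi_0+\sum_{j<\min(k,\nu)}(1+a\lambda)^{-j-1}a\lambda\,h\cdot\big(\zeta(j)-f(P(j))\big).$$
Its increments are at most $Ca\lambda\le C\sqrt V$, and its total conditional variance is at most $CV$. For $k\ge n/2$, on $\{\nu=n\}$, that variance is at least $a^2\lambda^4(c/(a\lambda)-2Q)\ge cV$, because $a\lambda Q=\lambda^4X^{-5/9}$. Lemma 3.1b) therefore gives
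$$\Pr\big(\nu=n,\ \xi_k^2\ge c(1+a\lambda)^{2k}V\big)\ge c\qquad(n/2\le k<n).$$
But $\sum_{k<n}\xi_k^2\le2\lambda^2Q$ on $\{\nu=n\}$. Since $nV\ge\lambda^2$, it follows that $c\exp(X^{1/36}/2)\le X^{4/9}$. This is false for large $X$. ∎

*Theorem 3.1:* Consider a labeling problem with symmetric positive compatibilities and nonconstant score. For all sufficiently small $a$,
$$c\,n_*\le\sup_{P(0)\in K}ET\le C\,n_*,\qquad n_*=\begin{cases}a^{-1}\log(1/a)&\text{in type I},\\ a^{-4/3}&\text{in type II},\\ a^{-3/2}&\text{in type III}.\end{cases}$$

*Proof:* For the upper bound we construct a function $\Psi$, bounded uniformly in $a$, with the following property. From every unsettled state there is a bounded stopping time $\sigma\ge1$ such that
$$E[\Psi(P(\sigma))-\Psi(P(0))]\ge c\,E\sigma/n_*. \tag{7}$$
Concatenating these stopping times shows that the first settled time $\tau$ satisfies
$$E\tau\le Cn_*. \tag{8}$$
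If no label dead at $\tau$ is drawn again, then $T\le\tau$. The first such draw occurs at time $\tau+j$ with probability at most $NMa^3(1-ab)^j$. Its total probability is $O(a^2)$, and the wait for it contributes $O(a)$ to the mean. If it occurs we start again. The mean number of rounds is at most $2$, so $ET\le Cn_*$. It remains to prove (7).

*Types II and III.* Take $\Psi=W_\gamma-\Phi$, with $\gamma=3/2$ in type III and $\gamma=21/20$ in type II. Fix a large constant $Y_*\ge2\Lambda$. The error $Ca^2$ per step in Lemma 3.3 is negligible against $1/n_*$.

Suppose $Y\le Y_*$. Apply Lemma 3.4, in which $n$ is comparable to $n_*$. In its first alternative, Lemma 3.3b) gives a constant mean increase of $W_\gamma$. In its second, $\Phi$ has a constant mean decrease by time $n$. Either way (7) holds.

Suppose $Y>Y_*$. If $\Gamma\ge cY^\gamma/n_*$, then Lemma 3.3a) gives (7) with $\sigma=1$. In type III this is always so, since (5) and Lemma 2.2a) give $\Gamma\ge c(aY)^{3/2}$.

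In type II there remains the case $\Gamma<a^{4/3}Y^{21/20}$. Here $\Gamma=o(aY)$, because $Y\le C/a$. So (5) and Lemma 2.2b) give $aY\le C\lambda\sqrt\Gamma$, and hence
$$X=\lambda^3/a\ge cY^{57/40}.$$
For large $Y_*$, Lemma 3.5 applies, with $n\le2n_*X^{-11/36}$. Both $X^{4/9+11/36}=X^{3/4}\ge cY^{171/160}$ and $YX^{11/36}$ are at least $cY^{21/20}$. Therefore
$$\min(X^{4/9},Y)\,Y^{-21/20}\ge cX^{-11/36}\ge c\,n/n_*,$$
and Lemma 3.3b) gives (7).

*Type I.* Take $\Psi=a^{1/4}W_{3/4}-\Phi$. By (5) and Lemma 2.2a), $(aY)^{3/4}\le C(a^{3/4}+\sqrt\Gamma)$. Lemma 3.3a) then gives
$$E\Delta(a^{1/4}W_{3/4})\ge ca\sqrt\Gamma-Ca^{7/4}. \tag{9}$$

Let $A$ be a nonflat box and $P^*\in K_A$. We claim that $P^*$ has a neighborhood $U$ in $K$ with the following property: from any point of $U$, in mean time at most $Cn_*$, either the process leaves $U$ or some label of $A$ has probability at most $C_2a$.

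If $g_\alpha(P^*)\ne0$ for a label of $A$, choose $U$ on which $g_\alpha$ keeps its sign and stays away from zero. The drift of $\log p_\alpha$ is $ag_\alpha+O(a^2/p_\alpha)$. For large $C_2$, it has fixed sign and size at least $ca$ while $p_\alpha>C_2a$. This proves the claim in this case.

Otherwise $\Gamma(P^*)=0$, and $\lambda(P^*)>0$ by Lemma 2.1c). We use distance from an invariant manifold, an idea taken from [15]. Let $E^u$ be the spectral subspace of $f'(P^*)$ for eigenvalues with positive real part. The center-stable manifold theorem [16] provides a $C^3$ map $y$ from a neighborhood of $P^*$ into $E^u$. It vanishes at $P^*$, its derivative there is the spectral projection, and $f$ is tangent to its zero set. Thus $y'f=(f'(P^*)+o(1))y$ near $P^*$. In a suitable inner product, $\langle y,y'f\rangle\ge c|y|^2$.

By (3), the range of $D(P^*)$ contains an eigenvector of $f'(P^*)$ with eigenvalue $\lambda(P^*)$. Lemma 3.1a) therefore gives $E|y'\zeta|^2\ge c$ near $P^*$. On a small $U$, the function $V=|y|^2$ satisfies
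$$E\Delta V\ge c(aV+a^2),\qquad|\Delta V|\le C(a\sqrt V+a^2).$$
For large $C_4$, the drift of $\log(C_4a+V)$ is consequently at least
$$\Big(c-\frac C{C_4}\Big)\frac{aV+a^2}{C_4a+V}\ge c'a .$$
The range of this function has length $O(\log(1/a))$, and the claim follows.

Cover each nonflat face by finitely many such neighborhoods. There is $\delta>0$ such that the $\delta$-ball about any unsettled state lies in one of the neighborhoods for its live box. Take $\sigma=n=\lceil C_5n_*\rceil$ with $C_5$ large, and let $\eta>0$ be small.

If $E\sum_{k<n}a\sqrt{\Gamma_k}\ge\eta$, then (9) gives (7). Otherwise the process leaves the $\delta$-ball by time $n$ with probability at most $C\eta/\delta+Ca^2n/\delta^2\le1/4$. By the claim and Markov's inequality, with probability at least $1/2$ an initially live label has probability at most $C_2a$ at some time before $n/2$. Now (D1) and (D2) give (7).

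*Lower bounds.* It suffices to find $n\ge cn_*$ such that, with probability bounded below, two different scores are drawn between times $n/2$ and $n$.

In type I, start from uniform probabilities and take $n=\lfloor n_*/(4N)\rfloor$. Since $p_\alpha(k)\ge(1-a)^k/M$, every labeling has probability at least $c\sqrt a$ at each time up to $n$. As $n\sqrt a\to\infty$, this suffices.

In types II and III, take the objects $i,j$ of Definition 2.1. Restrict each to the two labels involved and fix all other objects. If $x$ and $z$ are the probabilities of the new labels of $i$ and $j$, then
$$F=\text{const}+x\big((1-z)G_0+zG_1\big).$$
Start at $x=\varepsilon$, with $\varepsilon$ as in Lemma 3.4. Start $z$ at $z_0=\sqrt a$ in type III and at $z_0=G_0/(G_0-G_1)$ in type II. Put $\delta=a/\varepsilon$, so that $z_0\varepsilon\le\delta^2$, and let $n=\lfloor\theta\varepsilon/a^2\rfloor$.

Consider the region $|x-\varepsilon|\le\varepsilon/2$, $|z-z_0|\le\delta/2$. In it, $x$ and $z$ have drifts $O(a\varepsilon\delta)$ and $O(az_0\varepsilon)$, and conditional variances $O(a^2\varepsilon)$ and $O(a^2z_0)$. Over $n$ steps the drifts total $O(\theta\varepsilon)$ and $O(\theta\delta)$, and the variances total $O(\theta\varepsilon^2)$ and $O(\theta\delta^2)$. For small $\theta$, the process stays in the region with probability at least $3/4$. There each of the four labelings has probability at least $ca$, and $na\to\infty$. ∎

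*Remark 3.1:* Waiting for the probability vectors to converge, as prescribed in [3], can take much longer than $T$. If all objects but one are fixed and that one is tied, its probabilities form a martingale with steps at most $a$, and need order $a^{-2}$ iterations. Note also that the upper bounds use only the conditional means of the responses and the bounds $b\le\beta_i\le1$. They therefore cover the noisy compatibilities of [3, Remark 3.1] when the responses obey these bounds.

*Remark 3.2:* Neither symmetry nor positivity can be dropped. Take two objects with two labels, and let $x,z$ be their probabilities of label 1. Let $r_{12}=1$ on agreement and $r_{21}=3/4$ on disagreement, with all other values $1/2$. The ODE conserves $x(1-x)z^2(1-z)^2$, so this quantity has drift $O(a^2)$. From the uniform start the score therefore keeps changing for order $a^{-2}$ iterations. If instead the only nonzero compatibilities are $r_{12}(1,1)=r_{21}(1,1)$, nothing moves for a mean time $1/(xz)$, which is unbounded over initial states.

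## IV. A LATE DECISION FROM THE UNIFORM START

The fractional lower bounds above use initial states that depend on $a$. The largest scale also appears from the uniform start, and it can affect the output.

Take six objects, grouped in three couples, with labels $0$ and $1$. Let $r_{ij}(1,1)$ be $5/8$ within a couple and $1/4$ between couples. All other compatibilities between distinct objects are $1/2$. With $x_i=p_{i1}$ and $\kappa=1/48$,
$$F=F_0+\tfrac\kappa2\,x\cdot Jx,$$
where $J_{ij}=1$ within a couple, $J_{ij}=-2$ between couples, and $J_{ii}=0$. The matrix $J$ has row sums $-7$ and eigenvalues $-7$, $-1$ and $5$. The labeling $\mathbf 0$ is consistent and has score $F_0$. The better labelings are those that give label 1 to exactly one couple.

*Theorem 4.1:* In this problem, from uniform initial probabilities and for all small $a$,

a) $\Pr(s(k)\ne\mathbf0)\le C\big((ak)^{-1}+a^3k^2\big)$ for every $k\ge1$;

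b) $\Pr(F(s(\infty))>F_0)\ge c$.

*Proof:* a) The ODE solution is $x_i=z(t)$, where $\dot z=-7\kappa z^2(1-z)$. Thus $z$ is comparable to $1/(1+t)$. Put $w_i(k)=\operatorname{logit}x_i(k)-\operatorname{logit}z(ak)$, and fix a small $\delta>0$. While $|w|\le\delta$ and $ak\le a^{-1/2}$,
$$E\Delta w=a\kappa z(1-z)\big(Jw+O(|w|^2)\big)+O(a^2/z),\qquad E|\Delta w|^2\le Ca^2/z .$$
So $|w|^2$ has drift at most $11a\kappa z(1-z)|w|^2+Ca^2/z$. In one step, $z^{12/7}$ is multiplied by $1-12a\kappa z(1-z)(1+O(a))$. Hence $z^{12/7}|w|^2$ has drift at most $Ca^2z^{5/7}$. Optional stopping gives, for $t\le a^{-1/2}$,
$$\Pr\Big(\max_{ak\le t}|w(k)|>\delta\Big)\le Ca(1+t)^{2/7}z(t)^{-12/7}\le Ca(1+t)^2. \tag{10}$$
When $|w|\le\delta$, each $x_i\le C/(1+t)$. This proves a), which is trivial for $ak>a^{-1/2}$.

b) Take $t=\theta a^{-1/2}$ in (10), with $\theta$ small. With probability at least $1/2$, the vector $X=x/\sqrt a$ then lies in a fixed compact subset of $(0,\infty)^6$. On such sets its steps are $O(\sqrt a)$. Their means are $a^{3/2}(\kappa X_i(JX)_i+o(1))$, and their covariance is $a^{3/2}((5/12)^2\operatorname{diag}X+o(1))$. By the diffusion approximation for Markov chains [17, Section 7.4], with time step $a^{3/2}$ the chain converges, locally in $(0,\infty)^6$, to
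$$dX_i=\kappa X_i(JX)_i\,dt+\tfrac5{12}\sqrt{X_i}\,dB_i .$$
This diffusion is nondegenerate, so it reaches the nonempty open set $\{X\cdot JX>2\}$ with positive probability. By compactness, the algorithm reaches a state with $u\ge F\ge F_0+\kappa a$ with probability at least $c$.

Restart from such a state. For a small constant $\eta>0$, Lemma 3.2 gives $E\exp(-\eta\Delta u/a)\le1+Ca^2$. Thus $\min\{1,\exp(-\eta(u-F_0)/a)\}$ has drift at most $Ca^2$. By (8), its mean at the first settled time is at most $e^{-\eta\kappa}+C\sqrt a$. At that time $u$ is within $Ca^3$ of the common score of the live box, and this is the final score with probability $1-O(a^2)$. So the final score exceeds $F_0$ with conditional probability at least $1-e^{-\eta\kappa}-o(1)$. ∎

*Remark 4.1:* A run stopped at any time $k$ with $1/a\ll k\ll a^{-3/2}$ returns the ODE's answer $\mathbf0$ with probability tending to one. A complete run returns a strictly better answer with probability bounded below. The limits $a\to0$ and $ak\to\infty$ therefore cannot be interchanged, even when the ODE converges to a consistent unambiguous labeling.

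## V. CONCLUSION

For symmetric positive compatibilities, the worst-case settling time of the automata algorithm is decided by the effect of a neutral change on another object's gain. It has order $a^{-1}\log(1/a)$ if the sign of the gain is always preserved, $a^{-3/2}$ if a zero gain can become nonzero, and $a^{-4/3}$ otherwise. The constants depend on the compatibilities, as they must, since an arbitrarily small perturbation can change the type. We have not estimated their growth with the number of objects.
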